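# On the Optimal Complexity of Multi-Class Smooth Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a predictor outputs distributions over $k$ labels, and that we want it to be calibrated on every downstream binary task involving $m$ of them. Gopalan, Hu and Rothblum formalized this goal as *subset smooth calibration* and the stronger *projected smooth calibration*. They audit both notions to error $\alpha$ in time $\mathrm{poly}(k)\,m^{O(1/\alpha)}$, while their lower bound only excludes an exponent sublogarithmic in $1/\alpha$. We ask: *what is the true cost of auditing these notions?*

We give a faster auditor and show that it is optimal, up to a polynomial, among statistical query algorithms. For $m\le1/\alpha$, the factor $m^{O(1/\alpha)}$ drops to $\exp(O(m^{1/3}\alpha^{-2/3}))$. For subset smooth calibration it drops to $\binom{m+\lceil1/\alpha\rceil}{m}^{O(1)}$, which is polynomial in $1/\alpha$ for bounded $m$. The witness we return has correlation within $\alpha$ of the calibration error, where the earlier guarantee was $m^{-O(1/\alpha)}$. The main ingredient is a dimension-free approximation theorem for the $\ell_1$ Laplace kernel on the simplex.

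For $m=k$, we prove a $k^{\Omega(1/\alpha)}$ lower bound for all algorithms under the random XOR assumption used in the earlier work. This answers its question about the right exponent of $k$.

## 1 Introduction

A probabilistic prediction is often used for questions that its designer did not anticipate. A classifier may assign probabilities to thousands of diagnoses, while a user needs only the probability that the diagnosis is one of five. Calibration asks that such probabilities agree with observed frequencies. With $k$ labels, checking this for the whole prediction vector takes exponentially many samples, and checking it one label at a time says little about sums of probabilities.

Gopalan, Hu and Rothblum [GHR24] found a middle ground. Their notions give guarantees for the binary task defined by any set of labels, and can be audited in time $k^{O(1/\alpha)}$, where $\alpha$ is the calibration error. Under a random XOR assumption they ruled out time $k^{O(\log^{0.99}(1/\alpha))}$, and they left the correct exponent open. Their running time is exponential in $1/\alpha$ even for sets of bounded size. This leads to our question:

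> *How does the complexity of auditing depend on the number of labels, the size of the downstream tasks, and the target error?*

**Multi-class calibration.** Let $\mathbf v$ be a prediction in the simplex $\Delta_k$, and let $\mathbf y$ be the one-hot encoding of the label. A weight function $w:\Delta_k\to[-1,1]^k$ witnesses miscalibration if its *correlation* $\mathbb E\langle\mathbf y-\mathbf v,w(\mathbf v)\rangle$ is large.

In $m$-subset smooth calibration, the weight functions are $\mathbf 1_T\,\phi(\langle\mathbf 1_T,\mathbf v\rangle)$, where $|T|\le m$ and $\phi$ is Lipschitz. In $m$-projected smooth calibration, each coordinate of $w$ is its own function $\phi(\langle\mathbf a,\mathbf v\rangle)$, where $\mathbf a\in[-1,1]^k$ and $\|\mathbf a\|_2^2\le m$. When some such function has correlation above $\alpha$, the main theorem of [GHR24] (Theorem 7.1 there) finds a witness of correlation $m^{-O(1/\alpha)}$ from $k\,m^{O(1/\alpha)}$ samples.

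### 1.1 Our Contributions

**A faster auditor.** The complexity is governed by the following quantity $N$, defined exactly in Definition 2.3.

| Notion | Range | $N$ |
|---|---|---|
| projected | $1/\alpha\le m$ | $(2\alpha m)^{\Theta(1/\alpha)}$ |
| projected | $m\le1/\alpha\le\sqrt{k^3/m}$ | $\exp(\Theta(m^{1/3}\alpha^{-2/3}))$ |
| projected | $1/\alpha\ge\sqrt{k^3/m}$ | $(2m/(\alpha^2k^3))^{\Theta(k)}$ |
| subset | all | $\binom{m+\lceil1/\alpha\rceil}{m}^{\Theta(1)}$ |

**Theorem 1.1** (Informal statement of Theorem 4.1). *For either notion, an algorithm running in time $\mathrm{poly}(k,N)$ finds a witness whose correlation is at least the calibration error minus $\alpha$. It uses $kN^{O(1)}$ samples for projected smooth calibration and $N^{O(1)}$ samples for subset smooth calibration.*

We always have $N\le m^{O(1/\alpha)}$. For bounded $m$, the dependence on $1/\alpha$ becomes subexponential for projected smooth calibration. For subset smooth calibration the time becomes $k\,(1/\alpha)^{O(m)}$, which avoids both the exponential in $1/\alpha$ and an enumeration of $k^m$ subsets. The stronger witness also reduces the number of recalibration rounds from $k\,m^{O(1/\alpha)}$ to $O(k/\alpha^2)$.

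The improvement comes from giving up polynomial approximation. We expand $\phi$ into exponentials of frequency $\omega=O(1/\alpha)$. The function $e^{\mathrm i\omega\langle\mathbf a,\mathbf v\rangle}$ is a product over coordinates, and so is the Laplace kernel $e^{-\lambda\|\mathbf v-\mathbf v'\|_1/2}$. On the simplex, we show that this function has squared kernel norm at most
$$\exp\big(\lambda+\omega^2\|\mathbf a\|_2^2/\lambda^2\big),$$
regardless of $k$. Balancing the two terms gives the exponent $m^{1/3}\alpha^{-2/3}$.

**Matching lower bounds.** Every row of the table is tight in the statistical query model, without any hardness assumption.

**Theorem 1.2** (Informal statement of Theorem 5.1). *A statistical query auditor for projected smooth calibration has complexity $N^{\Omega(1)}$. The same holds for subset smooth calibration when $k\ge1/\alpha$.*

For general algorithms, we improve the exponent in [GHR24, Theorem 8.1] exponentially, under the same assumption.

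**Theorem 1.3** (Informal statement of Theorem 6.1). *Under the random XOR assumption, auditing with $m=k$ takes time $k^{\Omega(1/\alpha)}$, even for subset smooth calibration.*

The reduction rests on the fact that a Lipschitz function can oscillate: the parity of $t$ bits, scaled by $1/t$, is a Lipschitz function of their average. We also show that a polynomial improvement to the exponent $m^{1/3}\alpha^{-2/3}$ would give a much faster algorithm for learning parity with noise (Theorem 6.3).

**The leading constant.** For fixed $\alpha$ and $m=k$, we locate the exponent of $k$ up to a factor that tends to $\pi/2$ as $\alpha\to0$.

**Theorem 1.4** (Informal statement of Theorems 7.1 and 7.2). *For fixed $\alpha$, a witness of constant correlation can be found in polynomial time from $O(k^{\lceil\pi/(2\alpha)\rceil+1})$ samples. An exponent below $1/\alpha-1/2$ would contradict the sparse LPN conjecture.*

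Closing this remaining gap is an open problem.

### 1.2 Further Discussion of Related Work

The closest work is [GHR24]. We use its definitions and a variant of its embedding of binary labels into two classes. To our knowledge, neither of its bounds has been improved since. Hegazy, Jordan and Dieuleveut [HJD25] study a related utility-based notion, and Gao et al. [GPH+26] apply the multinomial-kernel auditor of [GHR24] in a different setting.

Laplace kernels have been used for calibration before. In the binary case they appear in [KSJ18] and [BGHN23], and the latter relates the resulting measure to smooth calibration. Widmann, Lindsten and Zachariah [WLZ19] introduced multi-class kernel calibration tests, and their experiments use the same kernel as we do. Our contribution is to determine how well this kernel controls Lipschitz functions of projections when $k$ is large.

Several of our tools are standard. Agnostic learning by $\ell_1$ regression is due to [KKMS08] and was kernelized in [SSS11]. We implement it by online gradient descent [Zin03] with online-to-batch conversion [CCG04]. This step yields the stronger witness and is not specific to our kernel. Our feature space is a tensor product of the kind used in high-dimensional integration [SW98].

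On the lower-bound side, the orthogonality argument follows [BFJ+94, Szö09], and periodic functions of linear forms are a known source of hard learning problems [Sha18]. The passage from learning to refutation follows [DLS14, Dan16]. Section 7 uses the max-norm analysis of [SS05] and the flattening of a tensor into a square matrix, as in XOR refutation [AOW15].

Algorithms for sparse noisy equations remain an active subject (see, e.g., [Mao26]). The hardness conclusions of Sections 6 and 7 are conditional, while the reductions themselves and all our other results are unconditional.

### 1.3 Organization

Section 2 gives the definitions. Section 3 presents the kernel algorithm, and Section 4 applies it to smooth calibration. Sections 5 and 6 prove the statistical query and computational lower bounds. Section 7 treats fixed $\alpha$.

## 2 Multi-Class Calibration

Let $\mathcal E_k=\{\mathbf e_1,\dots,\mathbf e_k\}$, and write $\mathbf v^{(\ell)}$ for the $\ell$-th coordinate of $\mathbf v$. For a distribution $\mathcal D$ of $(\mathbf v,\mathbf y)\in\Delta_k\times\mathcal E_k$, the residual $\mathbf z=\mathbf y-\mathbf v$ satisfies $\|\mathbf z\|_2^2\le\|\mathbf z\|_1\le2$. Running times count real arithmetic operations, including exponentials.

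**Weighted calibration.** Let $\mathcal W$ be a family of functions $\Delta_k\to[-1,1]^k$ that is closed under negation. Following [GKSZ22], set
$$\mathrm{cor}_{\mathcal D}(w)=\mathbb E_{\mathcal D}\langle\mathbf z,w(\mathbf v)\rangle,\qquad \mathrm{CE}_{\mathcal W}(\mathcal D)=\sup_{w\in\mathcal W}\mathrm{cor}_{\mathcal D}(w).$$
We call $\mathcal D$ *perfectly calibrated* if $\mathbb E[\mathbf y\mid\mathbf v]=\mathbf v$. In that case all correlations vanish. Let $\mathrm{Lip}$ be the set of $1$-Lipschitz functions $\mathbb R\to[-1,1]$.

**Definition 2.1** (Smooth calibration [GHR24]). For integers $2\le m\le s\le k$, let $\mathcal H_{s,m}$ consist of the functions $\phi(\langle\mathbf a,\mathbf v\rangle)$, where $\phi\in\mathrm{Lip}$, $\mathbf a\in[-1,1]^k$, $\|\mathbf a\|_2^2\le m$, and $\mathbf a$ has at most $s$ nonzero coordinates.

- The *projected smooth calibration error* $\mathrm{psCE}_m$ is the error for the product family $\mathcal H_{k,m}^k$.
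- The *subset smooth calibration error* $\mathrm{ssCE}_m$ is the error for the family $\{\mathbf 1_T\,\phi(\langle\mathbf 1_T,\mathbf v\rangle):|T|\le m,\ \phi\in\mathrm{Lip}\}$.

A function in the second family has at most $m$ nonzero coordinates, each in $\mathcal H_{m,m}$. In particular, $\mathrm{ssCE}_m\le\mathrm{psCE}_m$.

**Definition 2.2** (Auditing). An auditor receives i.i.d. samples from $\mathcal D$ and returns a function $w:\Delta_k\to[-1,1]^k$, not necessarily in $\mathcal W$, that can be evaluated within the auditor's time bound.

- An *$(\alpha,\beta)$-auditor* [GHR24] achieves $\mathrm{cor}_{\mathcal D}(w)\ge\beta$ whenever $\mathrm{CE}_{\mathcal W}(\mathcal D)>\alpha$.
- An *$\alpha$-strong auditor* achieves $\mathrm{cor}_{\mathcal D}(w)\ge\mathrm{CE}_{\mathcal W}(\mathcal D)-\alpha$ for every $\mathcal D$.

The success probability is at least $3/4$ unless stated otherwise.

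An $(\alpha/2)$-strong auditor is thus an $(\alpha,\alpha/2)$-auditor.

**Definition 2.3** (The complexity parameter). For $\alpha\in(0,1/2)$, let
$$Q=(m/\alpha^2)^{1/3},\qquad D=\min\{1/\alpha,\ Q,\ s\},\qquad N=(eQ/D)^D.$$
We take $s=k$ for projected smooth calibration and $s=m$ for subset smooth calibration.

Since $Q$ is a weighted geometric mean of $m$ and $1/\alpha$, it lies between them. For $s=k$, the three possible values of $D$ give the first three rows of the table. For $s=m$, we have $D=\min\{m,1/\alpha\}$, and $Q/D$ is the ratio $\max\{m,1/\alpha\}/D$ raised to the power $1/3$ or $2/3$. This gives the last row.

**Claim 2.4.** *We have $eQ\le N\le(em^{1/3})^{1/\alpha}$. In particular, $m\le N^3$ and $1/\alpha\le N^3$. Halving $\alpha$ at most squares $N$.*

*Proof.* The map $x\mapsto(eQ/x)^x$ increases on $(0,Q]$, and $1\le D\le Q$. Hence $eQ\le N\le e^Q$. If $m\le1/\alpha$, then $e^Q\le e^{1/\alpha}$. Otherwise $N=(e(\alpha m)^{1/3})^{1/\alpha}$.

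Halving $\alpha$ gives parameters $Q'\le2Q$ and $D'\le2D$. By the same monotonicity, $N'\le(2eQ/D')^{D'}\le(2eQ/2D)^{2D}=N^2$. ∎

## 3 Kernel Algorithms for Strong Auditing

Let $\Phi$ map $\Delta_k$ to unit vectors of a real Hilbert space $\Gamma$, and let $\ker(\mathbf v,\mathbf v')=\langle\Phi(\mathbf v),\Phi(\mathbf v')\rangle$. For $F\in\Gamma$, write $F(\mathbf v)=\langle F,\Phi(\mathbf v)\rangle$. We use this notation coordinatewise for the direct sum $\Gamma^k$. Let $\mathrm{clip}$ truncate each coordinate to $[-1,1]$.

**Algorithm 1** (Strong auditing). The input is $(\mathbf v_1,\mathbf y_1),\dots,(\mathbf v_n,\mathbf y_n)$, with residuals $\mathbf z_i$.

1. For $i=1,\dots,n$:
   - Let $f_i(\mathbf v)=\frac\alpha8\sum_{j<i}\mathbf g_j\ker(\mathbf v_j,\mathbf v)\in\mathbb R^k$.
   - For each $\ell$, set $\mathbf g_i^{(\ell)}=\mathbf z_i^{(\ell)}$ if $\mathbf z_i^{(\ell)}f_i^{(\ell)}(\mathbf v_i)<|\mathbf z_i^{(\ell)}|$, and $\mathbf g_i^{(\ell)}=0$ otherwise.
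2. Return $w=\frac1n\sum_{i=1}^n\mathrm{clip}(f_i)$.

If the kernel can be evaluated in time $O(k)$, the algorithm takes time $O(kn^2)$. Its output can be evaluated in time $O(kn)$ using prefix sums.

The algorithm performs gradient descent on the hinge loss
$$L(\mathbf f,\mathbf z)=\sum_\ell\big(|\mathbf z^{(\ell)}|-\mathbf z^{(\ell)}\mathbf f^{(\ell)}\big)_+.$$
For a residual $\mathbf z$, any $\mathbf f\in\mathbb R^k$ and any $\mathbf w\in[-1,1]^k$, comparing coordinates gives
$$\|\mathbf z\|_1-\langle\mathbf z,\mathrm{clip}(\mathbf f)\rangle\ \le\ L(\mathbf f,\mathbf z)\ \le\ \|\mathbf z\|_1-\langle\mathbf z,\mathbf w\rangle+2\|\mathbf f-\mathbf w\|_\infty.\tag{1}$$
We defer the proof of the following theorem to Appendix A.

**Theorem 3.1.** *Suppose that for every $w^*\in\mathcal W$ there is $F^*\in\Gamma^k$ with $\|F^*\|\le B$ and $\|F^*(\mathbf v)-w^*(\mathbf v)\|_\infty\le\alpha/4$ on $\Delta_k$. Then Algorithm 1 with $n=O((B^2+\log(1/\delta))/\alpha^2)$ samples is an $\alpha$-strong auditor for $\mathcal W$, with failure probability at most $\delta$.*

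### 3.1 The Laplace Kernel on the Simplex

Fix $\lambda>0$. For $\xi\in[0,1]$, define $\chi_\xi\in L_2[0,1]$ by $\chi_\xi(x)=\sqrt\lambda\,e^{\lambda x/2}\,\mathbb I(x\le\xi)$. Let
$$\Gamma_\lambda=\bigoplus_{S\subseteq[k]}L_2([0,1]^S),\qquad \Phi(\mathbf v)=e^{-\lambda/2}\bigoplus_{S\subseteq[k]}\ \bigotimes_{j\in S}\chi_{\mathbf v^{(j)}},$$
where the empty tensor product is the scalar $1$.

**Lemma 3.2.** *For $\mathbf v,\mathbf v'\in\Delta_k$, we have $\langle\Phi(\mathbf v),\Phi(\mathbf v')\rangle=e^{-\lambda\|\mathbf v-\mathbf v'\|_1/2}$.*

*Proof.* Integration gives $1+\langle\chi_\xi,\chi_{\xi'}\rangle=e^{\lambda\min(\xi,\xi')}$. Summing over $S$, the inner product equals
$$e^{-\lambda}\prod_je^{\lambda\min(\mathbf v^{(j)},\mathbf v'^{(j)})}.$$
On the simplex, $\sum_j\min(\mathbf v^{(j)},\mathbf v'^{(j)})=1-\|\mathbf v-\mathbf v'\|_1/2$. ∎

## 4 Efficient Auditing for Projected Smooth Calibration

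This section proves our main upper bound. We make no attempt to optimize the constants.

**Theorem 4.1.** *Let $2\le m\le k$ and $\alpha,\delta\in(0,1/2)$. Algorithm 1 with the Laplace kernel and $\lambda=D$ is an $\alpha$-strong auditor, with failure probability at most $\delta$ and running time $O(kn^2)$, for*

1. *$m$-projected smooth calibration, with $n=kN^{O(1)}+O(\alpha^{-2}\log(1/\delta))$;*
2. *$m$-subset smooth calibration, with $n=N^{O(1)}+O(\alpha^{-2}\log(1/\delta))$.*

*Here $D$ and $N$ are given by Definition 2.3, with $s=k$ and $s=m$ respectively.*

The key step is to represent exponentials. For this we work in the complexification of $\Gamma_\lambda$, with $F(\mathbf v)$ linear in $F$.

**Lemma 4.2.** *For every $\theta\in\mathbb R^k$, $d\ge0$ and $\rho\ge1$, there is an $F$ in the complexification of $\Gamma_\lambda$ such that*
$$\|F\|^2\le\rho^d\exp\Big(\lambda+\frac{\|\theta\|_2^2}{\rho\lambda^2}\Big),\qquad \sup_{\mathbf v\in\Delta_k}\big|F(\mathbf v)-e^{\mathrm i\langle\theta,\mathbf v\rangle}\big|\le\exp(e\|\theta\|_\infty-d).$$
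*The error is zero if $\theta$ has at most $d$ nonzero coordinates.*

*Proof.* Let $g_j(x)=\mathrm i\theta_j\lambda^{-1/2}e^{\mathrm i\theta_jx-\lambda x/2}$. Then
$$\int_0^1g_j\chi_\xi=e^{\mathrm i\theta_j\xi}-1,\qquad \|g_j\|^2=\frac{\theta_j^2}{\lambda}\int_0^1e^{-\lambda x}\,dx\le\frac{\theta_j^2}{\lambda^2}.$$
Take $F=e^{\lambda/2}\bigoplus_{|S|\le d}\bigotimes_{j\in S}g_j$. Its norm satisfies
$$\|F\|^2\le e^\lambda\sum_{|S|\le d}\prod_{j\in S}\frac{\theta_j^2}{\lambda^2}\le e^\lambda\rho^d\prod_{j=1}^k\Big(1+\frac{\theta_j^2}{\rho\lambda^2}\Big),$$
which gives the first bound. Its values are
$$F(\mathbf v)=\sum_{|S|\le d}\ \prod_{j\in S}\big(e^{\mathrm i\theta_j\mathbf v^{(j)}}-1\big).$$
The same sum over all $S$ equals $e^{\mathrm i\langle\theta,\mathbf v\rangle}$. Only subsets of the support of $\theta$ contribute, which proves the last assertion.

In general, $|e^{\mathrm i\theta_j\mathbf v^{(j)}}-1|\le\|\theta\|_\infty\mathbf v^{(j)}$. Since $\mathbf v\in\Delta_k$, we also have $\sum_{|S|=r}\prod_{j\in S}\mathbf v^{(j)}\le1/r!$. The error is therefore at most
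$$\sum_{r>d}\frac{\|\theta\|_\infty^r}{r!}\le e^{-d}\sum_{r\ge0}\frac{(e\|\theta\|_\infty)^r}{r!}=\exp(e\|\theta\|_\infty-d).\qquad∎$$

To pass to Lipschitz functions, we use the sharp form of Jackson's theorem.

**Lemma 4.3** ([Che66, Chapter 4]). *If $g:\mathbb R\to\mathbb R$ is $2\pi$-periodic and $\Lambda$-Lipschitz, then for every integer $J\ge0$, some trigonometric polynomial of degree at most $J$ is uniformly within $\pi\Lambda/(2J+2)$ of $g$.*

**Lemma 4.4.** *For every $h\in\mathcal H_{s,m}$ there is $F\in\Gamma_D$ with $\|F\|^2\le N^{180}$ and $|F(\mathbf v)-h(\mathbf v)|\le\alpha/4$ on $\Delta_k$.*

*Proof.* Write $h(\mathbf v)=\phi(\langle\mathbf a,\mathbf v\rangle)$, and note that $\langle\mathbf a,\mathbf v\rangle\in[-1,1]$. Extend $\phi|_{[-1,1]}$ by reflection to a $1$-Lipschitz function of period $4$. After rescaling, Lemma 4.3 with $J=\lfloor8/\alpha\rfloor$ gives a sum $\sum_{|j|\le J}c_je^{\mathrm i\pi j\xi/2}$ within $1/(J+1)\le\alpha/8$ of this extension. The sum is bounded by $2$, so Parseval's identity and Cauchy–Schwarz give
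$$\sum_j|c_j|\le2\sqrt{2J+1}\le9/\sqrt\alpha.$$

Each frequency vector $\theta=(\pi j/2)\mathbf a$ has at most $s$ nonzero coordinates and satisfies
$$\|\theta\|_\infty\le13/\alpha,\qquad\|\theta\|_2^2\le169\,m/\alpha^2=169\,Q^3.$$
Let $F_j$ be given by Lemma 4.2 with $\lambda=D$, $\rho=(Q/D)^3$, and the following choice of $d$.

- If $D=Q$, take $d=s$. The error is zero, and $\rho=1$.
- If $D=s$, take $d=42D$. The error is again zero.
- If $D=1/\alpha$, take $d=42D$. The error is at most $e^{(13e-42)/\alpha}\le e^{-6/\alpha}$.

In each case $\rho^d=(Q/D)^{126D}$ and $\|\theta\|_2^2/(\rho\lambda^2)\le169D$. Hence
$$\|F_j\|^2\le e^{170D}(Q/D)^{126D}\le N^{170}.$$

Let $F$ be the real part of $\sum_jc_jF_j$. Its error is at most $\alpha/8+9\alpha^{-1/2}e^{-6/\alpha}\le\alpha/4$. By Claim 2.4, $\|F\|^2\le(81/\alpha)N^{170}\le N^{180}$. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.4 to each nonzero coordinate of a weight function. The hypothesis of Theorem 3.1 then holds with $B^2=kN^{180}$ for projected smooth calibration, and with $B^2=mN^{180}$ for subset smooth calibration. By Claim 2.4, the factors $m$ and $\alpha^{-2}$ are $N^{O(1)}$. By Lemma 3.2, the kernel can be evaluated in time $O(k)$. ∎

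**Recalibration.** We can iterate the auditor as in [GHR24, Lemma 4.2]. Run an $(\alpha/4)$-strong auditor, and estimate the correlation of its output $w$ to within $\alpha/8$ on fresh samples.

If the estimate is below $5\alpha/8$, the calibration error is below $\alpha$ and we stop. Otherwise $\mathrm{cor}(w)\ge\alpha/2$, and we replace $\mathbf v$ by the Euclidean projection of $\mathbf v+\frac{\alpha}{2k}w(\mathbf v)$ onto $\Delta_k$. Expanding the square shows that $\mathbb E\|\mathbf y-\mathbf v\|_2^2$ falls by at least $\alpha^2/(4k)$. There are therefore at most $8k/\alpha^2$ updates, and with high probability we recalibrate in time $\mathrm{poly}(k,N)$ without increasing the squared loss.

## 5 Statistical Query Complexity of Auditing

A statistical query (SQ) algorithm [Kea98] submits functions $g:\Delta_k\times\mathcal E_k\to[-1,1]$. It receives $\mathbb E_{\mathcal D}\,g$ up to an adversarial additive error, whose bound is called the tolerance. We say that an SQ $(\alpha,\beta)$-auditor has *complexity* $R\ge1$ if it makes at most $R$ queries of tolerance $1/R$, and $\beta\ge1/R$.

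**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $k\ge64$, $2\le m\le k$ and $\alpha\le2^{-10}$. Every SQ auditor for $m$-projected smooth calibration at error $\alpha$ has complexity at least $N^c$. If $k\ge1/\alpha$, the same holds for $m$-subset smooth calibration, with its own value of $N$. Both bounds also hold for distinguishing perfect calibration from error greater than $\alpha$.*

We use the following embedding. Given a random pair $(\mathbf u,b)\in\Delta_{k-2}\times[-1,1]$, set $\mathbf v=(\frac14,\frac14,\frac12\mathbf u)$ and draw $\mathbf y$ with mean $\mathbf v+\frac b4(\mathbf e_1-\mathbf e_2)$. Shorter vectors are padded with zeros. For every weight function $w$,
$$\mathrm{cor}(w)=\tfrac14\,\mathbb E\big[b\,(w^{(1)}(\mathbf v)-w^{(2)}(\mathbf v))\big].\tag{2}$$

**Lemma 5.2.** *Let $\mathbf a\in[-1,1]^{k-2}$, $\omega\ge1$ and $\mu=\mathbb E[b\cos(\omega\langle\mathbf a,\mathbf u\rangle)]$.*

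1. *If $\|\mathbf a\|_2^2\le m$, then $\mathrm{psCE}_m\ge\mu/(4\omega)$.*
2. *If $\mathbf a$ is the indicator of at most $m-1$ coordinates, then $\mathrm{ssCE}_m\ge\mu/(8\omega)$.*

*Proof.* For the first part, apply (2) with $w^{(1)}=-w^{(2)}=\cos(2\omega\langle(0,0,\mathbf a),\mathbf v\rangle)/(2\omega)$. For the second, apply it with $\mathbf 1_T=(1,0,\mathbf a)$ and $\phi(\xi)=\cos(2\omega(\xi-\frac14))/(2\omega)$. ∎

**Lemma 5.3.** *Let $\mathbf u$ be a function of a random variable $x$, and let $\mathcal F$ be a finite family of pairwise orthogonal $[-1,1]$-valued functions of $x$. Let $\mathcal D_f$ be the embedding of $(\mathbf u,f(x))$. If $\mathcal D_f$ has calibration error greater than $\alpha$ for every $f\in\mathcal F$, then every SQ auditor or distinguisher has complexity $R\ge|\mathcal F|^{1/3}$.*

*Proof.* Let $\mathcal D_0$ be the embedding with $b=0$, which is perfectly calibrated. For a query $g$, put $G=\frac12(g(\mathbf v,\mathbf e_1)-g(\mathbf v,\mathbf e_2))$. Then $|G|\le1$ and
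$$\mathbb E_{\mathcal D_f}g-\mathbb E_{\mathcal D_0}g=\tfrac12\mathbb E[fG].$$
By Bessel's inequality, this difference has magnitude at least $1/R$ for at most $R^2/4$ functions $f$. Likewise, by (2), a fixed witness has correlation at least $1/R$ for at most $R^2/4$ functions $f$.

Let the oracle answer $\mathbb E_{\mathcal D_0}g$ whenever this answer is valid. Fix the algorithm's coins. For all but $R^3/4$ functions $f$, its run on $\mathcal D_f$ is identical to its run on $\mathcal D_0$. An auditor therefore succeeds on at most $R^3/4+R^2/4\le R^3/2$ functions. Averaging over the coins gives $\frac34|\mathcal F|\le R^3/2$.

For a distinguisher, the two runs must differ with probability at least $1/2$ for each $f$. This gives $\frac12|\mathcal F|\le R^3/4$. ∎

*Proof of Theorem 5.1.* In each of three cases, we construct a family of size $N^{\Omega(1)}$ for Lemma 5.3.

*Case 1: $m\ge1/\alpha$, either notion.* Here $D=1/\alpha$. We encode parities in blocks, as in [BBTV24, Section 2.3]. Let $t=\lfloor D/64\rfloor$, and choose $q=2^r\in[2m/D,4m/D]$. Then $tq\le m/16\le m-2$.

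Draw $x$ uniformly from $(\mathbb F_2^r)^t$, and let $\mathbf u=\frac1t\sum_j\mathbf e_{(j,x_j)}\in\Delta_{tq}$. The $q^t$ characters $f_\sigma(x)=(-1)^{\sum_j\sigma_j\cdot x_j}$ are orthogonal. If $\mathbf a$ is the indicator of $\{(j,\xi):\sigma_j\cdot\xi=1\}$, then $f_\sigma=\cos(\pi t\langle\mathbf a,\mathbf u\rangle)$. Lemma 5.2 gives
$$\mathrm{psCE}_m\ge\mathrm{ssCE}_m\ge1/(8\pi t)>\alpha.$$
Since $Q/D=(m/D)^{1/3}$, we have $q\ge\max\{2,Q/D\}$. Also $t\ge D/128$. Hence
$$|\mathcal F|\ge\max\{2,Q/D\}^t\ge(eQ/D)^{t/3}\ge N^{1/384}.\tag{3}$$

In the other two cases, we draw $x$ uniformly from $[0,1]^t$ and let $\mathbf u=(x/t,\ 1-\sum_jx_j/t)$. The functions $f_\sigma(x)=\cos(2\pi\langle\sigma,x\rangle)$, for $\sigma\in\mathbb Z_{\ge0}^t$, are pairwise orthogonal and satisfy $\mathbb Ef_\sigma^2\ge1/2$. Both choices of $t$ below have $t\le k/64$, so $t+1\le k-2$.

*Case 2: $m<1/\alpha$, projected.* Here $D=\min\{Q,k\}\ge\max\{m,64\}$. Let $t=\lfloor D/64\rfloor$ and $q=\lfloor(Q/D)^{3/2}\rfloor$, and use all $\sigma\in\{0,\dots,q\}^t$. The vector $\mathbf a=\alpha D\sigma$ satisfies
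$$\|\mathbf a\|_\infty\le\alpha Q^{3/2}D^{-1/2}=\sqrt{m/D}\le1,\qquad\|\mathbf a\|_2^2\le tm/D\le m.$$
For $\omega=2\pi t/(\alpha D)\in[1,\pi/(32\alpha)]$, we have $f_\sigma=\cos(\omega\langle\mathbf a,\mathbf u\rangle)$. Lemma 5.2 gives $\mathrm{psCE}_m\ge1/(8\omega)>\alpha$. Since $q+1\ge\max\{2,Q/D\}$, inequality (3) holds again.

*Case 3: $m<1/\alpha\le k$, subset.* Here $D=m$ and $Q/D=(\alpha m)^{-2/3}$. Let $t=\lfloor1/(128\alpha)\rfloor$, and use all $\sigma\in\{0,1\}^t$ of weight $j=\lceil m/1024\rceil\le m-1$. Lemma 5.2 with $\mathbf a=\sigma$ and $\omega=2\pi t$ gives $\mathrm{ssCE}_m\ge1/(32\pi t)>\alpha$.

We have $t\ge1/(256\alpha)$ and $j\le\min\{m,1/(512\alpha)\}$. Thus $t/j\ge\max\{2,1/(256\alpha m)\}$, so $(t/j)^{11}\ge4/(\alpha m)\ge eQ/D$. It follows that
$$|\mathcal F|=\binom tj\ge(t/j)^j\ge N^{1/(11\cdot1024)}.\qquad∎$$

**A matching SQ auditor.** The bound $\mathrm{poly}(k,N)$ can be attained within the SQ model by using random Fourier features [RR07]. Suppose that the calibration error exceeds $\alpha$, and let $B$ be as in the proof of Theorem 4.1. Some $F^*$ with $\|F^*\|\le B$ then has correlation above $\alpha/2$. By Cauchy–Schwarz,
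$$\sum_\ell\big\|\mathbb E[\mathbf z^{(\ell)}\Phi(\mathbf v)]\big\|^2\ge\frac{\alpha^2}{4B^2}.$$

Let $w(\mathbf v)=\mathbf e_\ell\cos(\langle\theta,\mathbf v\rangle+\vartheta)$, where $\ell\in[k]$ and $\vartheta\in[0,2\pi]$ are uniform, and $\theta$ has independent Cauchy coordinates of scale $\lambda/2$. The product of these cosines at $\mathbf v$ and $\mathbf v'$ has expectation $\frac12\ker(\mathbf v,\mathbf v')$. So the left side above equals $2k\,\mathbb E_w[\mathrm{cor}(w)^2]$.

Put $\tau=\alpha/(4B\sqrt k)$. Then $\mathbb E_w[\mathrm{cor}(w)^2]\ge2\tau^2$ and $|\mathrm{cor}(w)|\le1$, so $|\mathrm{cor}(w)|\ge\tau$ with probability at least $\tau^2$. We query $O(\tau^{-2})$ such correlations with tolerance $\tau/4$. With probability at least $3/4$, the answer of largest magnitude identifies, up to sign, a witness of correlation at least $\tau/2$.

## 6 Computational Lower Bounds for Projected Smooth Calibration

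We now turn to algorithms with unrestricted access to their samples.

**Theorem 6.1.** *Under Assumption 6.2, there is $c>0$ such that the following holds for all $C,\kappa>0$. No algorithm using $k^{c/\alpha}$ samples and time $k^{C/\alpha}$ is an $(\alpha,k^{-c/\alpha})$-auditor for $k$-subset smooth calibration for all large $k$ and all $\alpha\in[\log^{-2\kappa}k,\ \log^{-\kappa/2}k]$. The same therefore holds for $k$-projected smooth calibration.*

In particular, time $k^{o(1/\alpha)}$ is impossible. Taking $\kappa$ small also excludes time $2^{\mathrm{poly}(1/\alpha)}k^{o(1/\alpha)}$.

A $t$-XOR instance on $\nu$ variables in $\{\pm1\}$ consists of $M$ constraints $(C_i,b_i)$. Each $C_i$ is a set of $t$ literals on distinct variables, whose product is required to equal $b_i\in\{\pm1\}$. In a random instance, all $C_i$ and $b_i$ are uniform and independent.

An *$\eta$-refuter* accepts, with probability at least $3/4$, every instance in which a $1-\eta$ fraction of the constraints can be satisfied. It rejects, with probability at least $3/4$, each of a $1-o(1)$ fraction of random instances.

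**Assumption 6.2** ([Dan16], in the form used in [GHR24, Section 8]). *There are $\eta\in(0,1/2)$ and $\gamma>0$ such that, for every $\kappa>0$, no $\mathrm{poly}(M)$-time $\eta$-refuter exists for $t=\lfloor\log^\kappa\nu\rfloor$ and $M=\lfloor\nu^{\gamma t}\rfloor$.*

*Proof of Theorem 6.1.* Suppose that such an auditor exists for $c=\gamma(1-2\eta)/160$. Set
$$k=2\nu+2,\qquad\alpha=\frac{1-2\eta}{26t},\qquad\beta=k^{-c/\alpha}.$$
For large $\nu$, this $\alpha$ lies in the stated range. Also $k\le\nu^2$, so $k^{c/\alpha}\le\nu^{52\gamma t/160}\le M^{1/3}$.

Given an instance, let $\mathcal D$ be the embedding of $(\frac1t\mathbf 1_{C_i},b_i)$ for a uniform $i\in[M]$. The coordinates of $\mathbf u$ are indexed by the $2\nu$ literals. Run the auditor on samples from $\mathcal D$ to obtain $w$, enforcing the time bound and the range of $w$ by truncation. Accept if
$$\mathrm{cor}_{\mathcal D}(w)=\frac1{4M}\sum_{i=1}^Mb_i\big(w^{(1)}(\mathbf v_i)-w^{(2)}(\mathbf v_i)\big)\ge\beta.$$
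This takes time $\mathrm{poly}(M)$.

Suppose that an assignment satisfies a $1-\eta$ fraction of the constraints. Let $\mathbf a$ be the indicator of its $\nu$ false literals. Then $\cos(\pi t\langle\mathbf a,\mathbf u\rangle)$ is the product of the literals in the sampled constraint. Lemma 5.2 gives $\mathrm{ssCE}_k\ge(1-2\eta)/(8\pi t)>\alpha$, so we accept with probability at least $3/4$.

Now suppose that the instance is random. Condition on all the $C_i$, the sampled indices, their signs $b_i$, and all coins. This fixes $w$ and leaves the other signs independent and uniform. The sampled indices contribute at most $M^{1/3}/(2M)\le\beta/2$ to the correlation. The remaining sum has mean zero and variance at most $1/(4M)$.

By Chebyshev's inequality, we accept with probability at most $1/(\beta^2M)\le M^{-1/3}$. By Markov's inequality, a $1-o(1)$ fraction of instances are rejected with probability at least $3/4$. This contradicts Assumption 6.2. ∎

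**Small $m$.** The middle row of the table is connected to learning parity with noise (LPN). In LPN, one receives samples $(x,b)$ with $x$ uniform in $\{0,1\}^t$. Either $b$ is an independent uniform sign, or $b=(-1)^{\langle\sigma,x\rangle}$ for a secret $\sigma\in\{0,1\}^t$, flipped with probability $1/4$. The goal is to tell which.

**Theorem 6.3.** *Let $m\le1/\alpha$ and $64\le Q\le k$. An $(\alpha,1/R)$-auditor for $m$-projected smooth calibration with running time $R$ gives a $\mathrm{poly}(R,k)$-time algorithm for LPN in dimension $t=\lfloor Q/64\rfloor$, with success probability at least $2/3$.*

*Proof.* Embed each sample using $\mathbf u=(x/t,\ 1-\sum_jx_j/t)$. Uniform signs give a perfectly calibrated distribution.

In the other case, take $\mathbf a=\alpha Q\sigma$ and $\omega=\pi t/(\alpha Q)\in[1,\pi/(64\alpha)]$. Then $\|\mathbf a\|_\infty\le1$ and $\|\mathbf a\|_2^2\le\alpha^2Q^3=m$. Lemma 5.2 applies with $\mu=1/2$ and gives $\mathrm{psCE}_m\ge1/(8\omega)>\alpha$.

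Estimating the correlation of the auditor's output on $O(R^2)$ fresh samples distinguishes the two cases. ∎

Thus $R=\mathrm{poly}(k)\exp(Q^{1-\varepsilon})$ would solve LPN in time $\exp(O(t^{1-\varepsilon}))$. This would be far faster than the $2^{O(t/\log t)}$ algorithm of [BKW03].

## 7 The Exponent for Fixed Calibration Error

Throughout this section, $m=k$ and $\alpha\in(0,1/2)$.

### 7.1 Auditing with Fewer Samples

**Theorem 7.1.** *There is an $(\alpha,\alpha^2/8)$-auditor for $k$-projected smooth calibration with $n=2^{O(1/\alpha)}k^{\lceil\pi/(2\alpha)\rceil+1}$ samples and running time $\mathrm{poly}(n)$.*

We use three known facts.

- A polynomial of degree $d$ that is bounded by $1$ on $[-1,1]$ has coefficients of total absolute value at most $4^d$ [She13, Lemma 4.1].
- Grothendieck's inequality: for a real matrix $A$ and vectors $p_i,q_j$ of norm at most $1$, we have $\sum A_{ij}\langle p_i,q_j\rangle\le2\max\xi^\top A\xi'$, where the maximum is over sign vectors.
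- Massart's lemma: for a finite set $V$ of vectors of norm at most $\rho$ and a uniform sign vector $\epsilon$, we have $\mathbb E\max_{x\in V}\langle\epsilon,x\rangle\le\rho\sqrt{2\ln|V|}$.

Massart's lemma and the standard symmetrization and contraction inequalities can be found in [SB14, Chapter 26].

*Proof.* Let $r=\lceil\pi/(2\alpha)\rceil$, $K=k^r$, $B=2\cdot16^r$ and $\psi(\mathbf v)=\mathbf v^{\otimes r}\in\Delta_K$. Let $\mathcal X$ be the convex set of upper-right $K\times K$ blocks of positive semidefinite $2K\times2K$ matrices with diagonal entries at most $B$. For $X=(X_1,\dots,X_k)\in\mathcal X^k$, put $f_X^{(\ell)}(\mathbf v)=\psi(\mathbf v)^\top X_\ell\,\psi(\mathbf v)$.

The auditor minimizes the empirical average of $L(f_X(\mathbf v),\mathbf z)$ to within $\alpha^2/64$ by semidefinite programming. It returns $\mathrm{clip}(f_X)$.

*Approximation.* Let $\phi\in\mathrm{Lip}$. Apply Lemma 4.3 to $\phi(\cos\theta)$ and take the even part. This gives a polynomial $p$ of degree at most $2r$ within $\varepsilon_0=\pi/(4r+2)$ of $\phi$ on $[-1,1]$. Since $|p|\le2$ there, its coefficients have total absolute value at most $B$.

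For $j\le2r$ and $\mathbf a\in[-1,1]^k$, we can write
$$\langle\mathbf a,\mathbf v\rangle^j=\langle\mathbf a,\mathbf v\rangle^j\langle\mathbf 1,\mathbf v\rangle^{2r-j}=\langle\xi,\psi(\mathbf v)\rangle\langle\xi',\psi(\mathbf v)\rangle$$
with $\xi,\xi'\in[-1,1]^K$. Since $\pm B\xi\xi'^\top\in\mathcal X$, convexity shows that $p(\langle\mathbf a,\mathbf v\rangle)$ is represented by a matrix in $\mathcal X$. By (1),
$$\inf_X\mathbb E\,L(f_X(\mathbf v),\mathbf z)\le\mathbb E\|\mathbf z\|_1-\mathrm{psCE}_k+2\varepsilon_0.$$
Our choice of $r$ gives $2\varepsilon_0\le\pi\alpha/(\pi+\alpha)\le\alpha-\alpha^2/4$.

*Generalization.* Write $\psi_i=\psi(\mathbf v_i)$. By symmetrization and contraction, applied to each coordinate, the expected supremum of the population loss minus the empirical loss is at most
$$\frac2n\sum_\ell\mathbb E\sup_{X_\ell\in\mathcal X}\sum_i\epsilon_i\mathbf z_i^{(\ell)}\psi_i^\top X_\ell\psi_i\ \le\ \frac{4B}n\sum_\ell\mathbb E\max_{\xi,\xi'\in\{\pm1\}^K}\sum_i\epsilon_i\mathbf z_i^{(\ell)}\langle\xi,\psi_i\rangle\langle\xi',\psi_i\rangle.$$
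The displayed inequality is Grothendieck's. Since $|\langle\xi,\psi_i\rangle|\le1$, Massart's lemma bounds the right side by
$$\frac{4B\sqrt{3K}}n\sum_\ell\mathbb E\sqrt{\textstyle\sum_i(\mathbf z_i^{(\ell)})^2}\ \le\ \frac{4B\sqrt{3K}\sqrt{2kn}}{n}\ \le\ 10B\sqrt{kK/n}.$$

For a suitable $n=O(B^2kK/\alpha^4)$, the expected excess loss is therefore at most $\alpha^2/32$. By Markov's inequality, the excess loss is at most $\alpha^2/8$ with probability at least $3/4$. In that event, (1) shows that the output has correlation at least $\mathrm{psCE}_k-\alpha+\alpha^2/8$. ∎

### 7.2 A Reduction from Sparse LPN

In $t$-sparse LPN with noise $\eta$, each sample consists of a uniform $t$-subset $C\subseteq[\nu]$ and a sign $b$. In the planted case, $b=\prod_{j\in C}\sigma_j$ for a uniform secret $\sigma\in\{\pm1\}^\nu$, flipped with probability $\eta$. In the null case, $b$ is an independent uniform sign.

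The sparse LPN conjecture states that, for fixed $t\ge3$, $\eta\in(0,1/2)$ and $\varepsilon>0$, no polynomial-time algorithm distinguishes the two cases with constant advantage from $O(\nu^{t/2-\varepsilon})$ samples. See [BBTV24] for a discussion of the evidence.

**Theorem 7.2.** *Fix $\alpha$, and let $t=\lceil2/\alpha\rceil-1$. There is $\eta\in(0,1/2)$ with the following property. Suppose that, for constants $\beta,\kappa>0$, there is a polynomial-time $(\alpha,\beta)$-auditor for $k$-projected smooth calibration using $O(k^\kappa)$ samples. Then $t$-sparse LPN with noise $\eta$ has a polynomial-time distinguisher with constant advantage using $O(\nu^\kappa)$ samples. Under the conjecture, $\kappa\ge t/2\ge1/\alpha-1/2$.*

The embedding of Section 5 loses a constant factor in $\alpha$, which we cannot afford here. We avoid the loss by using many secrets at once.

*Proof.* Since $t<2/\alpha$, we can fix an integer $q$ and $\eta>0$ with $2(1-1/q)(1-2\eta)/t>\alpha$.

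Consider samples $(C,b_1,\dots,b_q)$ in which the signs are either all uniform, or all planted with independent secrets $\sigma^1,\dots,\sigma^q$. It suffices to distinguish these two cases. Indeed, we can place a single-secret instance in a random position, simulate planted signs before it, and use uniform signs after it. This hybrid argument divides the advantage by $q$.

Take the label set to be $[q]\times[\nu]\times\{\pm1\}^q$, so that $k=O(\nu)$. Transform each sample as follows.

1. Draw $\ell\in[q]$ uniformly.
2. Draw vectors $x_j\in\{\pm1\}^q$ for $j\in C$ uniformly, subject to $\prod_jx_j^{(\ell)}=b_\ell$ and $\prod_jx_j^{(i)}=-b_i$ for $i\ne\ell$.
3. Let $\mathbf v$ be uniform on the $qt$ labels $(i,j,x_j)$ with $i\in[q]$ and $j\in C$.
4. Let the true label be $(\ell,j,x_j)$ for a uniform $j\in C$.

In the null case, the $x_j$ are uniform and independent of $\ell$. The label is then uniform on the support of $\mathbf v$, so the distribution is perfectly calibrated.

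In the planted case, fix the secrets. Let $\mathbf a_i$ have entry $\sigma^i_jx^{(i)}$ at every label of the form $(\cdot,j,x)$. Choose $\phi\in\mathrm{Lip}$, by linear interpolation, with $\phi(1-2r/t)=(-1)^r/t$ for $r=0,\dots,t$. Then
$$h_i(\mathbf v):=\phi(\langle\mathbf a_i,\mathbf v\rangle)=\frac1t\prod_{j\in C}\sigma_j^ix_j^{(i)}.$$
Given $\ell$, this has mean $(1-2\eta)/t$ if $i=\ell$, and mean $-(1-2\eta)/t$ otherwise. Let $w$ use $h_i$ on all labels with first entry $i$. Its correlation is
$$\mathbb E\Big[h_\ell(\mathbf v)-\frac1q\sum_ih_i(\mathbf v)\Big]=\frac{2(1-1/q)(1-2\eta)}t>\alpha.$$

We run the auditor and estimate the correlation of its output on $O(\beta^{-2})$ fresh samples. This distinguishes the two cases with advantage at least $1/2$. ∎

## A Proofs from Section 3

*Proof of Theorem 3.1.* Choose $w^*\in\mathcal W$ with $\mathrm{cor}(w^*)\ge\mathrm{CE}_{\mathcal W}(\mathcal D)-\alpha/8$, and let $F^*$ be its approximation. Put
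$$\eta=\alpha/8,\qquad G_i=(\mathbf g_i^{(\ell)}\Phi(\mathbf v_i))_{\ell\in[k]},\qquad F_i=\eta\sum_{j<i}G_j.$$
Then $F_i(\mathbf v)=f_i(\mathbf v)$ and $\|G_i\|^2\le2$. Moreover, $-G_i$ is a subgradient at $F_i$ of the convex function $L_i(F)=L(F(\mathbf v_i),\mathbf z_i)$. Hence
$$L_i(F_i)-L_i(F^*)\le\langle G_i,F^*-F_i\rangle\le\frac{\|F_i-F^*\|^2-\|F_{i+1}-F^*\|^2}{2\eta}+\eta.$$
For $n\ge32B^2/\alpha^2$, the average of the right side is at most $B^2/(2\eta n)+\eta\le\alpha/4$.

Let $w_i=\mathrm{clip}(f_i)$ and $Z_i=\langle\mathbf z_i,w^*(\mathbf v_i)-w_i(\mathbf v_i)\rangle$. By (1), we have $Z_i\le L_i(F_i)-L_i(F^*)+\alpha/2$. Therefore $\frac1n\sum_iZ_i\le3\alpha/4$.

Each $Z_i$ lies in $[-4,4]$. Since $w_i$ depends only on earlier samples, the conditional expectation of $Z_i$ given those samples is $\mathrm{cor}(w^*)-\mathrm{cor}(w_i)$. For $n\ge2048\,\alpha^{-2}\ln(1/\delta)$, the Azuma–Hoeffding inequality gives, with probability at least $1-\delta$,
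$$\mathrm{cor}(w^*)-\frac1n\sum_i\mathrm{cor}(w_i)\le\frac{3\alpha}4+\frac\alpha8.$$
The output is $w=\frac1n\sum_iw_i$, and correlation is linear. Thus $\mathrm{cor}(w)\ge\mathrm{CE}_{\mathcal W}(\mathcal D)-\alpha$. ∎
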